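# Exact Classification Error of Weighted Principal Components When the Weights Are Learned from the Training Sample

Claude

*Autonomous unpublished manuscript*

## 1 Theoretical Properties for Binary Classification

This section studies the classifier that weights the features by a matrix $Q$ and thresholds the first principal component. It is the classification rule of multiscale weighted principal component regression (MWPCR; Zhu et al., 2017). Theorem 6 in the supplement to that paper gives its error for a nonrandom $Q$, a single spike covariance, and a signal strong enough to make the sample eigenvector consistent. MWPCR itself, like supervised PCA (Bair et al., 2006), computes $Q$ from the training sample.

We derive the exact asymptotic error for such weights, with a general covariance and on both sides of the phase transition (Theorem 1). For fixed weights this gives necessary and sufficient conditions for vanishing error (Theorem 2). We then find the optimal importance weights and the sharp threshold at which they beat random guessing (Theorem 3), and show that they reach the Bayes error when $p/n\to\infty$ (Theorem 4).

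### 1.1 Setup

All limits are taken as $n\to\infty$, and all parameters may depend on $n$.

- $\|\cdot\|$ is the Euclidean or spectral norm, and $x_+=\max(x,0)$.
- $\phi$ and $\Phi$ are the standard normal density and distribution function.
- $c$ and $C$ are positive constants, and "w.h.p." means with probability tending to one.

Let $x_i\sim N(\mu_{y_i},\Sigma)$, $i=1,\dots,n$, be independent vectors in $\mathbb R^p$, with labels $y_i\in\{0,1\}$ and $\Sigma\succ0$. The fraction $\rho$ of the sample in Class 0 stays away from 0 and 1. Put
$$\kappa=\rho(1-\rho),\qquad N=n-2,\qquad \delta=\mu_0-\mu_1,\qquad d=\hat\mu_0-\hat\mu_1,$$
where $\hat\mu_0,\hat\mu_1$ are the class averages. Let $\hat\mu$ be the overall average, $S_x=N^{-1}\sum_i(x_i-\hat\mu)(x_i-\hat\mu)^T$, and $\hat\sigma_j^2$ the pooled within-class variance of feature $j$.

Let $\hat v$ be a leading eigenvector of $Q^TS_xQ$, signed so that $w=Q\hat v$ satisfies $w^Td\ge0$. A new $x$ is assigned to Class 0 if $(x-\hat\mu)^Tw>0$. This is rule (16) in the supplement of Zhu et al. (2017). Its *separation* is
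$$\Theta=w^T\delta/(w^T\Sigma w)^{1/2}.$$

We assume $Q^Td\ne0$ almost surely, together with one of the following conditions.

**(B.1)** $\Sigma$ is arbitrary and $Q$ is any measurable function of $d$. In this case set $\Gamma=\Sigma$.

**(B.2)** $\Sigma$ and $Q$ are diagonal, $Q$ is any measurable function of $(d,\hat\sigma_1,\dots,\hat\sigma_p)$, and $\log p=o(n)$. In this case set $\Gamma=\mathrm{diag}(\hat\sigma_j^2)$.

Condition (B.1) covers smoothing, selection and importance weights built from the mean difference image. Condition (B.2) covers weights built from $t$-statistics or their $p$-values.

Since $\hat\mu$ is independent of $d$ and of the within-class scatter, the misclassification rates of the two classes, given the training data, are exactly
$$\mathcal E_0=\Phi\{-(1-\rho)\Theta-g_0/\sqrt n\},\qquad \mathcal E_1=\Phi\{-\rho\Theta+g_0/\sqrt n\},\qquad g_0\sim N(0,1).\tag{1}$$
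It therefore suffices to determine $\Theta$.

### 1.2 Theory Under Data-Dependent Weights

Define
$$A=\Gamma^{1/2}QQ^T\Gamma^{1/2},\qquad \alpha=\Gamma^{-1/2}\delta,\qquad t=(\kappa n)^{1/2}\Gamma^{-1/2}d .$$
Under (B.2), $t$ is the vector of two-sample $t$-statistics. For $s>\|A\|$, let
$$R_s=A(sI-A)^{-1},\qquad \gamma_s=N^{-1}\mathrm{tr}R_s^2 .$$
The function $\gamma_s$ decreases from $\infty$ to $0$. Let $s_*$ solve $\gamma_{s_*}=1$, and put
$$\tau=\min\{s\ge s_*:\ t^TR_st-\mathrm{tr}R_s\le N\},\qquad R=R_\tau,\qquad\gamma=\gamma_\tau,\qquad \Lambda=\frac{\alpha^TRt}{\|Rt\|}.\tag{2}$$
We use one eigengap condition.

**(B.3)** $\|R\|=\|A\|/(\tau-\|A\|)=O_p(1)$.

**Theorem 1** *Under (B.3) and either (B.1) or (B.2),*
$$\Theta=\sqrt{1-\gamma}\;\Lambda+o_p(1)\{|\Lambda|+(\alpha^TR\alpha)^{1/2}\}.\tag{3}$$

Thus the first weighted component behaves like the linear rule with direction $\Gamma^{-1/2}Rt$, except that its separation is multiplied by $\sqrt{1-\gamma}$. The factor vanishes exactly when $\tau=s_*$, and (3) holds in that case too. Under (B.1) there is no restriction on $p$, on the number of spikes, or on the condition number of $\Sigma$. Since $\gamma\le1$, condition (B.3) is automatic if $\mathrm{tr}A^2\ge2N\|A\|^2$, or if the top eigenvalue of $A$ has multiplicity at least $cn$.

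The remainder involves $\alpha^TR\alpha$ rather than $\|\alpha\|^2$. This matters when $p\gg n$, where the sample eigenvector can be almost orthogonal to the signal and still classify well.

As an example, take supervised PCA under (B.2), which keeps a data-dependent set $\mathcal S$ of $k$ standardized features. Let $D=\sum_{j\in\mathcal S}(t_j^2-1)$. If $\max(k,D)\ge cn$, then (B.3) holds and the leading term in (3) is
$$\Big(1-\frac{Nk}{D_+^2}\Big)_+^{1/2}\ \frac{\sum_{j\in\mathcal S}\alpha_jt_j}{(\sum_{j\in\mathcal S}t_j^2)^{1/2}}.\tag{4}$$
The second factor is asymptotically the separation of the independence rule on $\mathcal S$ (Fan and Fan, 2008). The first factor is the price of the PCA step.

The closest mathematical antecedent is Lu and Li (2020), on spectral initialization. After exchanging features and observations, their eigenvalue equation is the one in (2), for $p\asymp n$ and bounded diagonal weights with i.i.d. pairs of weights and Gaussian scores. They compute the overlap of the other singular vector, which here would measure the fit to the training labels. Bing and Wegkamp (2023) obtain rates for the excess risk of principal component classifiers in factor models. Green and Romanov (2024) obtain the exact risk of unweighted principal component regression for $p\asymp n$. We know of no earlier exact test error for weights computed from the same sample.

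### 1.3 Theory Under Fixed Weights

Let $Q$ be nonrandom, so that (B.1) holds. Let $(\ell,v)$ be a leading eigenpair of $Q^T(\Sigma+\kappa\delta\delta^T)Q$, and let $\Theta_0=|\delta^TQv|/(v^TQ^T\Sigma Qv)^{1/2}$ be the separation of the population rule.

**Theorem 2** *For arbitrary $p$ and $\Sigma$, the following statements hold.*

*(a) Suppose $\ell\ge(1+c)\|Q^T\Sigma Q\|$, and define $\Theta_*\ge0$ by*
$$\Theta_*^2=\frac{(1-\gamma_\ell)_+}{\Theta_0^{-2}+\kappa\gamma_\ell}.$$
*Then $\mathcal E_0=\Phi\{-(1-\rho)\Theta_*\}+o_p(1)$ and $\mathcal E_1=\Phi(-\rho\Theta_*)+o_p(1)$. If $\Theta_*=o(\sqrt n)$, then also $\Theta=\Theta_*+o_p(1+\Theta_*)$. The errors tend to zero if and only if*
$$\Theta_0\to\infty\qquad\text{and}\qquad \mathrm{tr}\{(Q^T\Sigma Q)^2\}=o(n\ell^2).\tag{5}$$

*(b) If $\kappa\,\alpha^TR_{s_*}\alpha\le1-c$, then both errors tend to $1/2$ in probability. No eigengap is needed.*

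Theorem 6 of Zhu et al. (2017) takes $\Sigma=\tilde\lambda_1e_1e_1^T+\sigma^2I$ and $\|Q\|\le1$. It assumes $\mathrm{tr}(QQ^T)=o(n\|Q^T\delta\|^2)$ and $\|Q^T\delta\|^2/\log n\to\infty$. In that setting $\ell\asymp\|Q^T\delta\|^2$, so (5) replaces the second power of the signal by the fourth and removes the logarithm.

Their eigengap condition (A.3) concerns $r_0=\tilde\lambda_1\|Q^Te_1\|^2/\|Q^T\delta\|^2$. In their setting, the hypothesis of part (a) holds if $r_0$ is bounded and the cosine between $Q^Te_1$ and $Q^T\delta$ stays away from zero. It also holds if $r_0\le\kappa-c$. For orthogonal vectors, (A.3) is printed with 1 in place of $\kappa$, and this needs correcting: if $Q=I$, $\delta\perp e_1$ and $r_0\in(\kappa,1)$ is fixed, then $\kappa\alpha^TR_{s_*}\alpha\le\kappa/r_0$, and part (b) gives random guessing.

For $Q=\Sigma=I$ and $p\asymp n$, part (a) agrees with the transition of Baik et al. (2005) and the overlap formula of Paul (2007); see Tiomoko et al. (2021) for the classification version. Seo (2026) treats eigenvectors for polynomially growing $p$, with a bulk spectrum bounded above and below and with spikes strictly above the transition.

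### 1.4 Optimal Classification Accuracy

We now ask how much learned weights can achieve. By *importance weights* we mean $Q=\Gamma^{-1/2}\mathrm{diag}(a_j^{1/2})$, so that $A=\mathrm{diag}(a_j)$. Each $a_j\ge0$ may depend on all the statistics allowed by (B.1) or (B.2). Under (B.1) this presumes a known $\Sigma$. Under (B.2) it covers every diagonal $Q$, up to irrelevant signs, with unknown variances. The signal follows a random effects model.

**(B.4)** $\rho=1/2$, the midpoint $(\mu_0+\mu_1)/2$ is nonrandom, and $\theta=(\kappa n)^{1/2}\Sigma^{-1/2}\delta$ has i.i.d. coordinates. Their law $\pi$ is symmetric, is supported on $[-M,M]$, and is not concentrated at 0.

Let $T$ be the sum of $\theta_1$ and an independent $N(0,1)$ variable, and put
$$h(T)=E(\theta_1\mid T),\qquad B_n^2=4(p/n)Eh(T)^2 .$$
To a function $f\ge0$ we associate the weights
$$a_j=\frac{f(t_j)}{f(t_j)+S_f},\qquad S_f=N^{-1}\sum_{i=1}^pf(t_i)(t_i^2-1),\tag{6}$$
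with $a_j\equiv1$ if $S_f\le0$. Inside expectations, $f$ and $h$ stand for $f(T)$ and $h(T)$. For $\nu>0$, define $V\ge0$ by
$$\mathcal V(f)=4\nu\Big[1-\frac{Ef^2}{\nu\{E[(T^2-1)f]\}^2}\Big]_+\frac{\{E[Thf]\}^2}{E[T^2f^2]},\qquad V^2=\sup_f\mathcal V(f),\tag{7}$$
where the supremum is over bounded $f\ge0$ with $E[(T^2-1)f]>0$.

**Theorem 3** *Assume (B.4) with $\pi$ fixed, $p/n\to\nu\in(0,\infty)$, and either (B.1) or (B.2).*

*(a) Every choice of importance weights, whether or not (B.3) holds, satisfies $|\Theta|\le V+o_p(1)$.*

*(b) If $f$ in (7) is continuous and $\mathcal V(f)>0$, then the weights (6) give $\Theta\to\mathcal V(f)^{1/2}$ in probability. If $V>0$, the supremum is attained, for some constants $k_1,k_2>0$, by*
$$f(x)=\frac{\{xh(x)+k_1(x^2-1)\}_+}{x^2+k_2}.$$

*(c) $V>0$ if and only if $\nu E(T^2-1)_+^2>1$, and*
$$V^2\le4\nu Eh^2\,\big[1-1/\{\nu E(T^2-1)_+^2\}\big]_+ .$$
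*Moreover, $V>0$ for every $\pi$ in (B.4) if and only if*
$$\nu\ge\nu_*=\frac1{4\{\phi(1)+\Phi(-1)\}}=0.6240\ldots$$

**Theorem 4** *Assume (B.4), where $\pi$ may depend on $n$ and $M=o(\sqrt n)$. Let $\Sigma$ be known.*

*(a) Every classifier has expected error, averaged over the two classes, at least $\Phi(-B_n/2)-o(1)$.*

*(b) If $p/n\to\infty$, then the weights (6), with $\Gamma=\Sigma$ and $f$ given in (21), satisfy $\Theta=B_n+o_p(1+B_n)$. Hence both errors equal $\Phi(-B_n/2)+o_p(1)$.*

By Theorem 3, the best limiting error over all importance weights is $\Phi(-V/2)$. By (4), unweighted PCA beats random guessing only when $\nu(E\theta_1^2)^2>1$. Learned weights remove this signal threshold altogether once $\nu\ge\nu_*$. Whenever $V>0$, the choice $f(x)=\min\{(x^2-1)_+,k\}$ with $k$ large already beats guessing.

For finite $\nu$ we have $V<\lim B_n$, so no importance weights make the first component Bayes optimal. For $p/n\to\infty$ suitable weights do, for sparse and dense signals alike. The optimal weights depend on $\pi$, and we do not study its estimation.

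The reparametrization of the weights through $R$, and the use of the Cauchy–Schwarz inequality to locate the threshold, follow Mondelli and Montanari (2019) and Luo et al. (2019). Their objective is different and their weights may be negative. Theorem 4(a) is a standard likelihood expansion, included as a benchmark. Classification boundaries in related models are due to Donoho and Jin (2009) and Ingster et al. (2009), and posterior mean classifiers to Greenshtein and Park (2009). The point of Theorem 4(b) is that one weighted principal component attains the benchmark.

## 2 Proofs

Section 2.1 analyzes a canonical matrix model, and Sections 2.2 to 2.5 deduce Theorems 1 to 4. We use the Sudakov–Fernique, Gaussian Poincaré and Efron–Stein inequalities in their textbook forms (Boucheron et al., 2013; Vershynin, 2018).

### 2.1 Lemmas

In this subsection $A=\mathrm{diag}(a_1,\dots,a_q)$ with $a_1\ge\dots\ge a_q>0$, and $\alpha,\beta\in\mathbb R^q$ with $\beta\ne0$. These are nonrandom, and $q$ is arbitrary. The $q\times N$ matrix $Z$ has independent rows $z_j$, which are either all $N(0,I_N)$ or all uniform on the sphere of radius $\sqrt N$. Put
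$$W=ZZ^T/N,\qquad K=Z^TAZ/N .$$
Let $\hat\lambda$ be the largest eigenvalue of $A^{1/2}(W+\beta\beta^T)A^{1/2}$. Then
$$H=\hat\lambda A^{-1}-W-\beta\beta^T\succeq0,$$
and we let $u$ be a unit vector with $Hu=0$ and $\beta^Tu\ge0$.

Define $\tau,R,\gamma,\Lambda$ by (2) with $t=\sqrt N\beta$, and set
$$L_s=1+N^{-1}\mathrm{tr}R_s,\qquad\psi(s)=sL_s,\qquad J(s)=s(L_s-\beta^TR_s\beta).$$
The derivative of $sR_s$ is $-R_s^2$. Hence, for $a_1<s\le s'$,
$$\psi'(s)=1-\gamma_s,\qquad J'(s)=1-\gamma_s+\|R_s\beta\|^2,\qquad \frac{s-a_1}{s'-a_1}R_s\preceq R_{s'}\preceq\frac s{s'}R_s.\tag{8}$$
So $J$ is strictly increasing on $[s_*,\infty)$, and $J(\tau)\ge0$, with equality if $\tau>s_*$. For $\lambda>\|K\|$, the matrix $F(\lambda)=(\lambda A^{-1}-W)^{-1}$ is positive definite, and the Woodbury formula gives
$$\lambda F(\lambda)=A+N^{-1}AZ(\lambda I-K)^{-1}Z^TA.\tag{9}$$

We also need an algebraic identity. Given a positive diagonal $R$, with $L=1+N^{-1}\mathrm{tr}R$, and a number $\eta$ that is positive or sufficiently close to 0, put
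$$\tilde R=R(I+\eta R)^{-1},\quad\bar\gamma=\frac{\mathrm{tr}(R\tilde R)}N,\quad R'=\frac{\tilde R}{1+\eta\bar\gamma},\quad L'=1+\frac{\mathrm{tr}R'}N,\quad\gamma'=\frac{\mathrm{tr}R'^2}N.\tag{10}$$
From $R-\tilde R=\eta R\tilde R$ we obtain
$$L'=\frac L{1+\eta\bar\gamma},\qquad L'(I+R'^{-1})=L(I+R^{-1})+\omega I,\qquad\omega=L\eta\Big(1-\frac{\bar\gamma}{1+\eta\bar\gamma}\Big).\tag{11}$$

The first lemma bounds the edge of the noise spectrum. Gaussian comparison was used for related dimension-free bounds by van Handel (2017) and Han (2022). We need an error on the scale $s$, which can be far smaller than $\psi(s)$.

**Lemma 1** *For $s\ge s_*$ and a universal constant $C$,*
$$E\|AZ\|^2\le CNs^2,\qquad E\{\|K\|-\psi(s)\}_+\le Cs/\sqrt N .$$
*Also $E(z_j^TBz_j-\mathrm{tr}B)^2\le2\,\mathrm{tr}B^2$ for every nonrandom symmetric $B$.*

**Proof of Lemma 1.** A Gaussian row is a spherical row times an independent scalar with second moment one. So $z_jz_j^T$ in the spherical case is a conditional expectation of its Gaussian counterpart. By Jensen's inequality it suffices to treat Gaussian rows, for which the last assertion is an equality.

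Let $g\in\mathbb R^q$ and $g'\in\mathbb R^N$ be independent standard Gaussian vectors. For unit vectors $y$, compare the processes $g^Tx+\|x\|g'^Ty$ and $x^TZy$. Their mean squared increments differ by
$$(\|x\|-\|x'\|)^2+2(\|x\|\|x'\|-x^Tx')(1-y^Ty')\ge0,$$
so the first has the larger expected supremum. Taking $x=Av$ with $\|v\|=1$ gives $E\|AZ\|\le(\mathrm{tr}A^2)^{1/2}+a_1\sqrt N$. The first assertion follows, since $\mathrm{Var}\|AZ\|\le a_1^2$ and $\mathrm{tr}A^2\le s^2\mathrm{tr}R_s^2\le Ns^2$.

Now take $x=A^{1/2}v$. By the Cauchy–Schwarz inequality,
$$(g^TA^{1/2}v+\|A^{1/2}v\|\|g'\|)^2\le(g^TR_sg+\|g'\|^2)\{v^T(sI-A)v+v^TAv\}.$$
The last factor equals $s$, so $E\|K\|^{1/2}\le\psi(s)^{1/2}$.

Let $\bar k$ and $\varsigma^2$ be the mean and variance of $\|K\|$. The gradient of $\|K\|$ in $Z$ has Frobenius norm at most $2\|AZ\|/N$, so $\varsigma\le Cs/\sqrt N$ by the Poincaré inequality. Since $|\|K\|^{1/2}-\bar k^{1/2}|\le|\|K\|-\bar k|/\bar k^{1/2}$, we get $\bar k\le\{\bar k\psi(s)\}^{1/2}+\varsigma$. Thus $\bar k\le\psi(s)+2\varsigma$, which gives the second assertion. ∎

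The second lemma gives deterministic equivalents for $F$. Its proof adapts the leave-one-out method of Silverstein and Bai (1995) to the case where $L$ is unbounded.

**Lemma 2** *Suppose $A=R(I+R)^{-1}$, where $R$ is any positive diagonal matrix with $\|R\|\le C$ and $\gamma=N^{-1}\mathrm{tr}R^2\le1-c$. Let $L=1+N^{-1}\mathrm{tr}R$, and let $\lambda=L+o_p(1)$ be any random variable. Then $\lambda>\|K\|$ w.h.p., and for nonrandom $x,y$,*
$$\lambda x^TF(\lambda)y=x^TRy+o_p(\|Rx\|\|Ry\|),\tag{12}$$
$$\lambda^2\|F(\lambda)y\|^2=\{1+o_p(1)\}\|Ry\|^2/(1-\gamma).\tag{13}$$

**Proof of Lemma 2.** There are five steps:

- Step (I) separates $L$ from the spectrum of $K$.
- Step (II) evaluates the trace of the resolvent of $K$.
- Step (III) proves (12) at $\lambda=L$.
- Step (IV) proves (13) at $\lambda=L$.
- Step (V) passes to a random $\lambda$.

*Step (I).* Here $R$ is $R_s$ at $s=1$. We have $\psi(1)=L$, $1-a_1\ge c$ and $\mathrm{tr}A^2\le N$. By (8), there is a constant $s_0<1$ such that $s_0\ge s_*$ and $\psi'\ge c$ on $[s_0,\infty)$. Lemma 1 at $s_0$ gives a constant $\varepsilon\in(0,1)$ such that $\|K\|\le L-3\varepsilon$ w.h.p.

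*Step (II).* In this step let $\lambda\in\{L-\varepsilon,L\}$. Since $R-A=AR\preceq R^2$, we have $0\le\lambda-N^{-1}\mathrm{tr}A\le2$. With $\lambda_i(K)$ denoting the eigenvalues of $K$, define
$$G=(\lambda I-K)^{-1},\qquad\chi=\min\Big\{1,\Big(\frac{\lambda-\|K\|}\varepsilon-1\Big)_+\Big\},\qquad m=\frac1N\sum_{i=1}^N\frac1{\max\{\lambda-\lambda_i(K),\varepsilon\}}.$$
Then $\chi=1$ w.h.p. On $\{\chi>0\}$ we have $\|G\|\le1/\varepsilon$ and $m=N^{-1}\mathrm{tr}G$.

Define $G_j,\chi_j,m_j$ in the same way from $K-a_jz_jz_j^T/N$. Put $\xi_j=z_j^TG_jz_j/N$, $\varrho_j=1+\|z_j\|^2/N$ and $\bar m=Em$. Deleting row $j$ does not increase any eigenvalue, and lowers the trace by at most $a_j\varrho_j$. Hence
$$0\le\chi_j-\chi\le Ca_j\varrho_j,\qquad0\le m-m_j\le Ca_j\varrho_j/N .$$
The Efron–Stein inequality gives $\mathrm{Var}(m)\le C/N$. Together with Lemma 1, this yields
$$E[1_{\chi_j>0}(\xi_j-m_j)^2]+E[1_{\chi>0}(\xi_j-\bar m)^2]\le C/N.\tag{14}$$

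On $\{\chi>0\}$, the Sherman–Morrison formula gives
$$(1-a_j\xi_j)^{-1}=1+a_jz_j^TGz_j/N\in[1,\,1+Ca_j\varrho_j].\tag{15}$$
Since $\varrho_1\le3$ w.h.p., (14) and (15) imply $1-a_1\bar m\ge c$ for large $N$. Therefore, on $\{\chi>0\}$,
$$\lambda m-1=\frac{\mathrm{tr}(KG)}N=\frac1N\sum_j\frac{a_j\xi_j}{1-a_j\xi_j}=\frac1N\sum_j\Big\{\frac{a_j\bar m}{1-a_j\bar m}+a_j(\xi_j-\bar m)+O(a_j^2\varrho_j|\xi_j-\bar m|)\Big\}.$$
Write $\xi_j-\bar m=(\xi_j-m_j)+(m_j-m)+(m-\bar m)$ and rearrange to get
$$\bar m\{\lambda-\psi(1/\bar m)\}=\Big(\lambda-\frac{\mathrm{tr}A}N\Big)(\bar m-m)+\frac1N\sum_ja_j(\xi_j-m_j)+O\Big(\frac1N\sum_ja_j^2\varrho_j\{|\xi_j-\bar m|+N^{-1}\}\Big).$$

Multiply by $\chi$ and take expectations. The first and third terms contribute $O(N^{-1/2})$. For the second, $E[\chi_j(\xi_j-m_j)]=0$ by independence, so
$$|E[\chi(\xi_j-m_j)]|=|E[(\chi_j-\chi)(\xi_j-m_j)]|\le Ca_jN^{-1/2}.$$
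As $\mathrm{tr}A^2\le N$ and $E\chi\to1$, we conclude that $\bar m\{\lambda-\psi(1/\bar m)\}\to0$. This quantity is at most $2\bar m-1$, so eventually $\bar m\ge1/3$. Thus $s_\lambda=1/\bar m>a_1$ satisfies $\psi(s_\lambda)=\lambda+o(1)$.

It remains to identify the root. Since $m$ is nonincreasing in $\lambda$, we have $s_{L-\varepsilon}\le s_L$, while $\psi(s_{L-\varepsilon})<\psi(s_L)$ for large $N$. Because $\psi$ decreases on $(a_1,s_*]$, this forces $s_L>s_*$. Now $\psi$ increases on $[s_*,\infty)$ and $\psi'\ge c$ on $[s_0,\infty)$, so $s_L\to1$. At $\lambda=L$ we therefore have
$$\max_jE[1_{\chi>0}(\xi_j-1)^2]\to0.\tag{16}$$

*Step (III).* Write $F=F(L)$. By (9) and (15), $LF_{jj}=a_j/(1-a_j\xi_j)$, so
$$LF_{jj}-R_{jj}=\frac{a_j^2(\xi_j-1)}{(1-a_j\xi_j)(1-a_j)}.$$
By (15) and (16), $\sum_jx_jy_j(LF_{jj}-R_{jj})=o_p(\|Ax\|\|Ay\|)$.

For $i\ne j$, let $G^{(ij)}$ be the resolvent with rows $i$ and $j$ deleted. On $\{\chi>0\}$ its norm is at most $1/\varepsilon$, and two applications of the Sherman–Morrison formula give
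$$|LF_{ij}|\le Ca_ia_j\varrho_i\varrho_j|z_i^TG^{(ij)}z_j|/N .$$
Hence $E[1_{\chi>0}(LF_{ij})^2]\le Ca_i^2a_j^2/N$.

Replacing $z_i$ by $-z_i$ preserves $K$ and the law of $Z$. It changes the sign of exactly those off-diagonal entries of $F$ that involve the index $i$. So the variables $1_{\chi>0}F_{ij}$, $i<j$, are orthogonal in $L^2$, and
$$\sum_{i\ne j}x_iy_jLF_{ij}=O_p(\|Ax\|\|Ay\|/\sqrt N).$$
Since $a_j\le R_{jj}$, this proves (12) at $\lambda=L$.

*Step (IV).* Fix a small $\eta\ne0$ of either sign. The matrix $R'$ in (10) satisfies the hypotheses of the lemma. By (11), its resolvent at $L'$ is $F'=(F^{-1}+\omega I)^{-1}$, and $R'/L'=\tilde R/L$. Applying Step (III) to $R$ and to $R'$ gives
$$L^2y^TFF'y=\frac{L^2}\omega\,y^T(F-F')y=\frac{\eta\,y^TR\tilde Ry+o_p(\|Ry\|^2)}{\eta\{1-\gamma+O(\eta)\}}=\frac{1+O(\eta)+o_p(1)}{1-\gamma}\|Ry\|^2 .$$
The matrices $F$ and $F'$ commute and are positive definite w.h.p. Thus $FF'\preceq F^2$ for $\eta>0$, and $FF'\succeq F^2$ for $\eta<0$. Letting $\eta\to0$ from both sides proves (13) at $\lambda=L$.

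*Step (V).* By (9) and Step (I), $\lambda F(\lambda)-LF(L)=N^{-1}AZ\,\Omega\,Z^TA$ with $\|\Omega\|=o_p(1)$. Also $E\|Z^TAx\|^2=N\|Ax\|^2$, and $\|AZ\|=O_p(\sqrt N)$ by Lemma 1. So the change in the bilinear form is $o_p(\|Ax\|\|Ay\|)$, and the change in the vector $\lambda F(\lambda)y$ is $o_p(\|Ay\|)$. ∎

The next two lemmas need no eigengap condition.

**Lemma 3** $\hat\lambda=\psi(\tau)+o_p(\tau)$.

**Proof of Lemma 3.** Fix $\eta\in(0,1)$. If $s\ge(1+\eta)s_*$, then $\|R_s\|\le1/\eta$, and $\gamma_s\le(1+\eta)^{-2}$ by (8). So Lemma 2 applies to $A/s$. It gives $\psi(s)>\|K\|$ w.h.p. and
$$\psi(s)\{1-\beta^TF(\psi(s))\beta\}=J(s)+o_p(s\|R_s\beta\|^2).\tag{17}$$
The left side has the same sign as $\psi(s)-\hat\lambda$. This is the usual secular equation for a rank one perturbation (Benaych-Georges and Nadakuditi, 2011).

First, take $s=(1+\eta)\tau$. By (8), $J(s)\ge\eta\tau\|R_s\beta\|^2$. Hence $\hat\lambda\le\psi(s)\le\psi(\tau)+\eta\tau$ w.h.p.

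Second, suppose $\tau\ge(1+\eta)^2s_*$ and take $s=\tau/(1+\eta)$. Then $J(\tau)=0$, and (8) gives
$$J(s)\le-\eta s\|R_\tau\beta\|^2\le-c_\eta s\|R_s\beta\|^2 .$$
Hence $\hat\lambda\ge\psi(s)\ge\psi(\tau)-\eta\tau$ w.h.p.

Finally, suppose $\tau<(1+\eta)^2s_*$. Let $s_k=(1+k\eta)s_*$ and $\psi_k=\psi(s_k)$ for $k=1,2$. By (9),
$$\Upsilon(\lambda):=a_1z_1^T(\lambda I-K)^{-1}z_1/N=\lambda F_{11}(\lambda)/a_1-1 .$$
So (12) gives $\Upsilon(\psi_k)=\{1+o_p(1)\}a_1/(s_k-a_1)$. On the other hand, the spectral decomposition of $K$ shows that
$$\frac{\Upsilon(\psi_1)}{\Upsilon(\psi_2)}-1\le\frac{\psi_2-\psi_1}{\psi_1-\|K\|}\le\frac{\eta s_*(1-\gamma_{s_2})}{\psi_1-\|K\|}.$$
The left side equals $\{1+o_p(1)\}\eta s_*/(s_1-a_1)$, because this ratio lies in $[\eta/2,1]$. By (8), $1-\gamma_{s_2}\le4\eta s_*/(s_2-a_1)$. Therefore $\psi_1-\|K\|\le5\eta s_*$ w.h.p., and
$$\hat\lambda\ge\|K\|\ge\psi(s_*)-5\eta s_*\ge\psi(\tau)-8\eta\tau .$$
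Since $\eta$ is arbitrary, the lemma follows. ∎

**Lemma 4** *Fix $\eta\in(0,1)$, apply (10) to $R=R_\tau$, and put $\Delta=L'-\beta^TR'\beta$. Then*
$$R'\preceq R,\qquad\|R'\|\le1/\eta,\qquad\gamma'\le1/(1+\eta),\qquad\Delta\ge(L_\tau-\beta^TR\beta)/2\ge0 .$$
*With $\Xi=(1-\gamma')/\|R'\beta\|^2$, we have*
$$(\alpha^Tu)^2\le\{1+o_p(1)\}\Big[2\eta\,\alpha^TR'\alpha+\Xi\,\{\alpha^TR'\beta+o_p(\|R'\alpha\|\|R'\beta\|)\}^2\Big].\tag{18}$$
*If $\Delta$ stays away from zero and $\|R'\beta\|$ is bounded, then (18) also holds with $\Xi=2\eta/\Delta$.*

**Proof of Lemma 4.** The first display follows from $\tilde R\preceq R$, $\bar\gamma\le1$, $\gamma'\le\bar\gamma/(1+\eta\bar\gamma)$ and (11).

Rescale $A$ so that $\tau=1$. Then $A^{-1}=I+R^{-1}$, and $\hat\lambda=L+o_p(1)$ by Lemma 3. Put $\lambda'=\hat\lambda L'/L=L'+o_p(1)$ and $\hat\omega=\hat\lambda\omega/L$, so that $0<\hat\omega/\lambda'\le2\eta$. By (11),
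$$F':=\{\lambda'(I+R'^{-1})-W\}^{-1}=(H+\hat\omega I+\beta\beta^T)^{-1}.$$
Let $k=\beta^TF'\beta\in(0,1)$. Since $H\succeq0$ and $Hu=0$,
$$(\alpha^Tu)^2\le\hat\omega\,\alpha^T(H+\hat\omega I)^{-1}\alpha=\hat\omega\,\alpha^TF'\alpha+\frac{\hat\omega}{1-k}(\alpha^TF'\beta)^2 .$$
Moreover,
$$\hat\omega\|F'\beta\|^2\le\beta^TF'(H+\hat\omega I)F'\beta=k-k^2\le1-k .$$
So $\hat\omega/(1-k)\le\|F'\beta\|^{-2}$, and Lemma 2 applied to $R'$ gives the first form of (18). For the second form, use instead $\lambda'(1-k)=\Delta+o_p(1+\|R'\beta\|^2)$, which follows from (12). ∎

### 2.2 Proof of Theorem 1

First, we show that in the canonical model, whenever $\|R\|\le C$,
$$\alpha^Tu=\sqrt{1-\gamma}\,\Lambda+o_p(1)\{|\Lambda|+(\alpha^TR\alpha)^{1/2}\}.\tag{19}$$
Rescale so that $\tau=1$, and pass to a subsequence on which $\gamma$ converges. Note that $\|R\alpha\|^2\le C\alpha^TR\alpha$.

Suppose $\lim\gamma<1$. By Lemma 3, Lemma 2 applies at $\hat\lambda$. The relations $Hu=0$ and $\beta^Tu\ge0$ give $u=F(\hat\lambda)\beta/\|F(\hat\lambda)\beta\|$ w.h.p. Then (19) follows from (12) and (13).

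Suppose $\gamma\to1$. In Lemma 4, each diagonal entry of $R'$ is $1+O(\eta)$ times that of $R$, so $1-\gamma'\le C\eta+o(1)$. From $\tilde R=R-\eta R\tilde R$,
$$|\alpha^TR'\beta|/\|R'\beta\|\le C|\Lambda|+\eta\|R\alpha\| .$$
Hence (18) gives $(\alpha^Tu)^2\le C\eta(\Lambda^2+\alpha^TR\alpha)$ w.h.p., with $C$ independent of $\eta$. This proves (19). Because it holds along every sequence of parameters with $\|R\|\le C$, it holds uniformly over them.

Second, we reduce the classifier to the canonical model. The total scatter is the within-class scatter plus $\kappa n\,dd^T$. So, with $\beta=t/\sqrt N$,
$$S_x=\Gamma^{1/2}(\beta\beta^T+ZZ^T/N)\Gamma^{1/2}.$$
Under (B.1), $Z$ is a standard Gaussian matrix independent of $d$. Under (B.2), its rows are independent and spherical, and are independent of $(d,\hat\sigma_1,\dots,\hat\sigma_p)$.

Condition on these statistics, which fixes $A$, $\alpha$ and $\beta$. Restrict to the range of $A$ and use an eigenbasis of $A$. Under (B.1) the rotated rows are again independent and Gaussian, and under (B.2) no rotation is needed. The vector $u=\Gamma^{1/2}w/\|\Gamma^{1/2}w\|$ then satisfies $Hu=0$ and $\beta^Tu\ge0$, and
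$$\Theta=\alpha^Tu\,(w^T\Gamma w/w^T\Sigma w)^{1/2}.$$
The last factor is 1 under (B.1). Under (B.2) it is $1+o_p(1)$, since $\max_j|\hat\sigma_j^2/\Sigma_{jj}-1|=o_p(1)$ when $\log p=o(n)$. Now (3) follows from (B.3) and the uniformity of (19). ∎

### 2.3 Proof of Theorem 2

Write $\beta=\kappa_n^{1/2}\alpha+g/\sqrt N$, where $\kappa_n=\kappa n/N$ and $g$ is standard Gaussian. For nonrandom $s\ge s_*$, a variance calculation gives
$$J(s)/s=1-\kappa_n\alpha^TR_s\alpha+O_p\{(1+\|R_s\alpha\|)/\sqrt N\}.\tag{20}$$

We begin with (a). The population eigenvector equation gives $\Sigma^{1/2}Qv\propto R_\ell\alpha$ and $\kappa\alpha^TR_\ell\alpha=1$. Hence $\Theta_0^{-1}=\kappa\|R_\ell\alpha\|$.

Let $\tau_0=\max(\ell,s_*)$ and fix a small $\eta>0$. By (8) and (20), $J\{(1+\eta)\tau_0\}>0$ w.h.p. Likewise $J\{\tau_0/(1+\eta)\}<0$ w.h.p. whenever $\tau_0/(1+\eta)>s_*$. Therefore $\tau/\tau_0\to1$ in probability, and (B.3) holds.

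Put $R^\circ=R_{\tau_0}$ and $\gamma^\circ=\min(\gamma_\ell,1)$. The quantities $\|R^\circ\|$, $\alpha^TR^\circ\alpha$ and $\|R^\circ\alpha\|$ are bounded. The eigenvalues of $R$ are uniformly $1+o_p(1)$ times those of $R^\circ$, and $\tau R-\tau_0R^\circ=(\tau_0-\tau)R^\circ R$. It follows that $\gamma=\gamma^\circ+o_p(1)$ and
$$\Lambda=\{1+o_p(1)\}\Lambda^\circ+o_p(1),\qquad\Lambda^\circ=\alpha^TR^\circ\beta/\|R^\circ\beta\| .$$
Since $\mathrm{Var}\|R^\circ\beta\|\le\|R^\circ\|^2/N$, we also have
$$\alpha^TR^\circ\beta=\kappa^{1/2}\alpha^TR^\circ\alpha+o_p(1),\qquad\|R^\circ\beta\|=(\kappa_n\|R^\circ\alpha\|^2+\gamma^\circ)^{1/2}+O_p(n^{-1/2}).$$

If $\gamma_\ell\ge1$, then $\Lambda=O_p(1)$ and $\gamma\to1$, so $\Theta=o_p(1)$ by Theorem 1. If $\gamma_\ell<1$, then $\tau_0=\ell$, $\Lambda^\circ>0$ w.h.p., and
$$1/\Lambda^\circ=\{1+o_p(1)\}(\Theta_0^{-2}+\kappa\gamma_\ell)^{1/2}+O_p(n^{-1/2}).$$
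Also $(\Theta_0^{-2}+\kappa\gamma_\ell)^{-1/2}\le C(1+\Theta_*)$. So Theorem 1 gives $\Theta=\Theta_*+o_p(1+\Theta_*)$ when $\Theta_*=o(\sqrt n)$, and $\Theta\to\infty$ whenever $\Theta_*\to\infty$. The error formulas follow from (1) along subsequences. Criterion (5) follows because $\gamma_\ell\asymp\mathrm{tr}A^2/(n\ell^2)$.

For (b), we have $\|R_{s_*}\alpha\|^2\le\|R_{s_*}\|/\kappa\le\sqrt N/\kappa$. So (20) shows that, w.h.p., $\tau=s_*$ and $\Delta\ge c/4$ in Lemma 4. On this event $R'$ is nonrandom. W.h.p., $\|R'\beta\|\le C_\eta$ and $\alpha^TR'\alpha+|\alpha^TR'\beta|\le C$, with $C$ independent of $\eta$. The second form of (18), applied conditionally on $d$, gives $\Theta^2\le C\eta+o_p(1)$. Hence $\Theta=o_p(1)$. ∎

### 2.4 Proof of Theorem 3

First, we replace $\alpha$ by its posterior mean. Let $t^\circ=(\kappa n)^{1/2}\Sigma^{-1/2}d$ and $u^\circ=\Sigma^{1/2}w/\|\Sigma^{1/2}w\|$, so that $\Theta=2\theta^Tu^\circ/\sqrt n$. Given $t^\circ$ and the within-class scatter, the $\theta_j$ are independent, with means $h(t_j^\circ)$ and variances at most $M^2$. Thus, with $h$ applied coordinatewise,
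$$\Theta=2h(t^\circ)^Tu^\circ/\sqrt n+O_p(M/\sqrt n).$$
Under (B.1), $t^\circ=t$ and $u^\circ=u$. Under (B.2), $\|u^\circ-u\|=o_p(1)$ and $\|t^\circ-t\|=o_p(\sqrt n)$, while $|h|\le M$ and $0\le h'\le M^2$. In both cases,
$$\Theta=\bar\alpha^Tu+o_p(1),\qquad\bar\alpha=2h(t)/\sqrt n .$$

The empirical law of the $t_j$ converges in probability to the law of $T$, together with its second moment. By the subsequence criterion, we may condition as in Section 2.2 and treat this convergence as deterministic.

*Part (a).* Fix $\eta\in(0,1/4)$ and apply Lemma 4 to $\bar\alpha$, setting $R'_{jj}=0$ when $a_j=0$. Along a further subsequence, the empirical law of $(t_j,R'_{jj})$ converges to the law of a pair $(T,Y)$ with $0\le Y\le1/\eta$. Let $f=E(Y\mid T)$. Then
$$\gamma'\to\nu EY^2\le1,\qquad\|R'\beta\|^2\to\nu E[T^2Y^2],\qquad\bar\alpha^TR'\beta\to2\nu E[Thf],$$
$$\Delta\to\Delta_\infty=1-\nu E[(T^2-1)f]\ge0 .$$
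Since $|h|\le M$ and $\gamma'\le1$, the quantities $\bar\alpha^TR'\bar\alpha$, $\|R'\bar\alpha\|$ and $E[Thf]$ are bounded independently of $\eta$.

If $\Delta_\infty\ge\sqrt\eta$, the second form of (18) gives $(\bar\alpha^Tu)^2\le C\sqrt\eta+o_p(1)$. Otherwise $\nu E[(T^2-1)f]\in(1-\sqrt\eta,1]$. The first form of (18) and Jensen's inequality then give
$$(\bar\alpha^Tu)^2\le C\eta+4\nu(1-\nu Ef^2)\frac{\{E[Thf]\}^2}{E[T^2f^2]}+o_p(1)\le\mathcal V(f)+C\sqrt\eta+o_p(1).$$
Here we used that the ratio is at most $Eh^2$. Since $\eta$ is arbitrary, (a) follows.

*Part (b).* For the weights (6), at $s=1$ we have $R_s=\mathrm{diag}\{f(t_j)\}/S_f$ and $J(1)=0$. Moreover,
$$S_f\to\nu E[(T^2-1)f]>0,\qquad \gamma_1\to\gamma_f:=\frac{Ef^2}{\nu\{E[(T^2-1)f]\}^2}<1 .$$
So eventually $\tau=1$ and $\|R\|$ is bounded. Applying (19) to $\bar\alpha$ gives $\Theta\to\mathcal V(f)^{1/2}$.

Now let $V>0$, and work in the Hilbert space with squared norm $E[(1+T^2)f^2]$. By truncation, allowing all its nonnegative elements in (7) does not change the supremum. Normalize a maximizing sequence by $\nu E[(T^2-1)f]=1$. Then $Ef^2\le1/\nu$, so $E[Thf]$ is bounded, and so is $E[T^2f^2]$ because $V>0$. Along a weakly convergent subsequence the linear terms converge and the quadratic terms are lower semicontinuous. Hence the weak limit $f$ is a maximizer.

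The derivative of $\frac12\log\mathcal V$ at $f$ in a direction $e$ is $E[e(T)\Psi(T)]$, where
$$\Psi(x)=\frac{xh(x)}{E[Thf]}+\frac{\gamma_f}{1-\gamma_f}\,\frac{x^2-1}{E[(T^2-1)f]}-f(x)\Big\{\frac{x^2}{E[T^2f^2]}+\frac{\gamma_f}{(1-\gamma_f)Ef^2}\Big\}.$$
This derivative is nonpositive for $e\ge0$ and vanishes for $e=f$. So $\Psi\le0$ almost everywhere, with equality where $f>0$. Solving for $f$ gives the stated form up to a positive factor, which does not affect $\mathcal V$. That function is bounded and continuous.

*Part (c).* The Cauchy–Schwarz inequality gives
$$\{E[(T^2-1)f]\}^2\le Ef^2\,E(T^2-1)_+^2,\qquad\{E[Thf]\}^2\le Eh^2\,E[T^2f^2].$$
These prove the bound on $V^2$. The functions $f(x)=\min\{(x^2-1)_+,k\}$ approach equality in the first inequality as $k\to\infty$. They have $E[Thf]>0$, because $xh(x)>0$ for $x\ne0$. This proves the criterion for $V>0$.

Finally, let $g\sim N(0,1)$. The map $x\mapsto E\{(x+g)^2-1\}_+^2$ is even and strictly convex. Its minimum, attained only at $x=0$, is
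$$2\int_1^\infty(y^2-1)^2\phi(y)\,dy=4\{\phi(1)+\Phi(-1)\}=1/\nu_* .$$
So $E(T^2-1)_+^2>1/\nu_*$ for every $\pi$ in (B.4), and it tends to $1/\nu_*$ as $M\to0$. ∎

### 2.5 Proof of Theorem 4

Put $\bar h^2=Eh^2$ and $\bar T^2=ET^2$, so that $\bar T\ge\max(1,\bar h)$.

*Part (a).* Passing to a subsequence, we may assume $B_n\to B$. The case $B=\infty$ is trivial, so let $B<\infty$. Reveal the midpoint to the classifier, which makes $t$ sufficient for $\theta$. After centering and whitening, the test point is $y\theta/\sqrt n$ plus standard Gaussian noise, where $y=\pm1$ is its class.

Given $y$, the pairs formed by $t_j$ and the $j$th test coordinate are i.i.d. Their density at $(t,x)$ is $\phi_\pi(t)\phi(x)(D_0+yD_1)$, where $\phi_\pi$ is the density of $T$ and
$$D_0=E\{\cosh(\theta_1x/\sqrt n)e^{-\theta_1^2/2n}\mid T=t\},\qquad D_1=E\{\sinh(\theta_1x/\sqrt n)e^{-\theta_1^2/2n}\mid T=t\}.$$
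Let $U=D_1/D_0$, which is odd in $x$, and let $\varepsilon=M/\sqrt n\to0$.

Given $T=t$ and $|\theta_1|$, the sign of $\theta_1$ has mean $\tanh(|\theta_1|t)$, which has the sign of $t$. Also $1\le\sinh(z)/z\le\cosh z\le e^{z^2/2}$. Therefore $D_0$ and $\sqrt n\,U/\{xh(t)\}$ both lie between $e^{-\varepsilon^2(1+x^2)}$ and $e^{\varepsilon^2(1+x^2)}$. Under $y=1$ it follows that
$$EU=EU^2=\{1+o(1)\}\bar h^2/n,\qquad EU^4\le C\varepsilon^2\bar h^2/n .$$
By Lyapunov's theorem, $\sum_jU_j$ converges in law to $N(B^2/4,B^2/4)$, and $\sum_j|U_j|^3=o_p(1)$. So the log likelihood ratio $\mathcal L=\sum_j\log\{(1+U_j)/(1-U_j)\}$ converges in law to $N(B^2/2,B^2)$. The Bayes error is $\frac12E\min(1,e^{-\mathcal L})$, which tends to $\Phi(-B/2)$.

*Part (b).* Let $b=\max\{n/p,(1+M^2)/n\}^{1/8}\to0$, and take
$$f(x)=\min\{h(x)/x,\,b^{-2}\}\,1_{|x|>b}+b(\bar h/\bar T)\,1_{|x|>2}.\tag{21}$$
The first term imitates the posterior mean. The second is a small tilt that separates the leading eigenvalue from the noise.

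As in Section 2.4, $\Theta=\bar\alpha^Tu+o_p(1)$, and $E\|\bar\alpha\|^2=B_n^2$. This settles the case $B_n\to0$. By subsequences we may therefore assume $p\bar h^2\ge cn$.

First, we bound the effect of the two truncations. Since $h^2$ is nondecreasing in $|x|$,
$$E[h^21_{|T|\le b}]\le P(|T|\le b)\,\bar h^2\le b\bar h^2 .$$
Let $\mathcal B=\{x:|x|>b,\ h(x)/x>b^{-2}\}$. For positive $x\in\mathcal B$, $z\in[x,x+1]$ and small $b$, Tweedie's formula gives $(\log\phi_\pi)'(z)=h(z)-z\ge1/(2b)$. Hence $h^2\phi_\pi$ at $x+1$ is at least $e^{1/(2b)}$ times its value at $x$. Integrating and using symmetry,
$$E[h^21_{T\in\mathcal B}]\le e^{-1/(2b)}\bar h^2.\tag{22}$$
Consequently,
$$E(Tf-h)^2=o(\bar h^2),\qquad Ef^2\le4\bar h^2/b^2,\qquad\sup f\le2/b^2.\tag{23}$$

Second, we bound $S_f$ from below. By the symmetry of $\pi$ and the inequality $\sinh(z)/z\le\cosh z$,
$$E\frac hT=E\int\phi(x)e^{-\theta_1^2/2}\frac{\theta_1\sinh(\theta_1x)}x\,dx\le E\theta_1^2=E[Th].$$
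Thus $E[(T^2-1)h/T]\ge0$. Discarding $\{|T|\le b\}$ only increases this expectation. By (22), capping at $b^{-2}$ changes it by at most $e^{-1/(4b)}\bar h(\bar T+1/b)=o(b\bar h\bar T)$.

Since $P(|T|>2)\ge2\Phi(-2)$ and $E[T^21_{|T|>2}]\ge\bar T^2-4$, we have $E[(T^2-1)1_{|T|>2}]\ge c\bar T^2$. Therefore
$$E[(T^2-1)f]\ge cb\bar h\bar T .$$
Using $|h|\le M$ and $ET^4\le C(1+M^2)\bar T^2$, we also get
$$E[(T^2-1)^2f^2]\le C(1+M^2)\bar T^2+C\bar h^2/b^2 .$$
So $\mathrm{Var}(S_f)/(ES_f)^2\le C(1+M^2)/(nb^2)+C/(pb^4)\to0$, and $S_f\ge cbp\bar h/n$ w.h.p.

Finally, at $s=1$ we have $R_s=\mathrm{diag}\{f(t_j)\}/S_f$ and $J(1)=0$. By (23),
$$\gamma_1=O_p\{n/(pb^4)\}=o_p(1),\qquad\|R_1\|=O_p(b^{-3}\sqrt{n/p})=o_p(1).$$
So $\tau=1$ w.h.p. The relative variance of $\|\bar\alpha\|^2$ is at most $M^2/(p\bar h^2)\to0$, which gives $\|\bar\alpha\|=B_n\{1+o_p(1)\}$. By the first relation in (23), the angle between $Rt$ and $\bar\alpha$ tends to zero in probability. Applying (19) to $\bar\alpha$ yields $\Theta=B_n\{1+o_p(1)\}$, and (1) completes the proof. ∎
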